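# A Complete Knowledge-Based Construction for Asynchronous Coalitions on Well-Nested Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gurov et al. verify the abilities of asynchronous agents with perfect recall by a knowledge-based subset construction that is sound but incomplete. We extend the construction and determine the architectures on which completeness is attainable. An architecture is a finite set of links, each delivering signals to a group of coalition members, together with precedence and conflict relations between the links.

On the architectures that we call *well-nested*, our construction is sound if the members can infer their signals from their local histories, and complete if the signals determine those histories. When both conditions hold, ability for LTL goals is decidable and finite memory suffices, under standard and reactive outcomes. This covers any fixed sequence of unbounded sessions among arbitrary groups, even if the members' information stays incomparable forever. On every other architecture the problem is undecidable. We also prove the conjecture of Gurov et al. on reactive outcomes for coalitions without self-loops, and show that it fails in general.

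## 1 Introduction

Many protocols run in stages, and different participants attend different stages. Agents who must cooperate at the end may therefore hold long private histories that they cannot exchange. This paper asks when their joint abilities can be verified exactly.

**Strategic ability.** The formula $\langle\langle A\rangle\rangle\gamma$ of alternating-time logic [1] states that coalition $A$ can enforce the goal $\gamma$. We interpret it over asynchronous multi-agent systems (AMAS) [12, 13], in which an agent sees only its own local state. Strategies may be memoryless (ir), have finite memory (iF), or have perfect recall (iR).

**Verification of strategic ability.** Model checking with imperfect information and perfect recall is undecidable in general [7]. Gurov et al. [12, Section 4.4] expand an AMAS $S$ into a system $S^K$ of knowledge states. Their preservation theorem states that, for LTL goals and standard outcomes,
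$$S^K\models_{\mathrm{ir}}\langle\langle A\rangle\rangle\gamma\quad\Longrightarrow\quad S\models_{\mathrm{iF}}\langle\langle A\rangle\rangle\gamma .$$
They conjecture the same for reactive outcomes. The converse fails even for one agent.

**Contribution.** We describe what a coalition sees by a *signalling* over an *architecture*, supplied with the system. A signalling is *exact* if each member's signals and local history determine each other. Our results hold for both kinds of outcomes.

- We give an iterated knowledge-based construction that is sound and complete for exact signallings over well-nested architectures (Theorem 1). For such coalitions, iR and iF ability coincide and are decidable, also in nested ATL\* formulas (Corollary 2).
- We show that no further architecture can be added. If an architecture is not well-nested, then iR and iF ability differ and are both undecidable, already for exact signallings and an invariant goal (Theorem 2).
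- If no coalition member has a self-loop, our construction confirms every ability that $S^K$ confirms. This proves the conjecture of [12] for such coalitions (Corollary 1). With self-loops, the displayed implication can fail under both kinds of outcomes (Example 3).

**Related work.** Knowledge-based constructions go back to Reif [22]. The multi-agent version used in [12] comes from [11]. Asynchronous games with one imperfectly informed player were solved by Puchala [21].

For teams, the classical source of decidability is a hierarchy of information [18, 20, 14]; see [19] for control with unobservable events. Finkbeiner and Schewe [9] characterised the decidable static synchronous architectures by the absence of information forks. In their asynchronous model, synthesis of two processes is already undecidable [23]. Madhusudan and Thiagarajan [15] obtain decidability by restricting both goals and strategies.

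The closest work is that of Berwanger, Mathew and van den Bogaard [5], who allow a synchronous hierarchy to change or to lapse temporarily. It is applied to ATL\* in [3]. Another decidable class requires recurring common knowledge of the state [4]. All these conditions ask that a hierarchy or common knowledge be restored again and again. Well-nested architectures need neither (Example 1), although we do not claim that they subsume those classes. Dynamic links are also studied in [2, 6], for message passing over links chosen by an adversary.

Our proofs use several known ideas. Removing the best-informed process first is the method of [20, 14]. Treating a group as one coordinator is the approach of [16]. Positional determinacy is used in [2] to make whole continuation strategies depend on an automaton state. Our lower bound adapts the reduction of [20]. The new elements are the criterion, the existence of a removable link, and a removal step that works without a hierarchy.

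## 2 Models of Asynchronous Interaction

We recall the models of [12, 13] and then introduce architectures.

### 2.1 Asynchronous Multi-Agent Systems

**Definition 1 (AMAS and its model [12]).** An AMAS $S$ has agents $1,\dots,n$. Agent $i$ has a finite set $L_i$ of local states with initial state $\iota_i$, a finite set $Evt_i$ of events, transitions $T_i\subseteq L_i\times Evt_i\times L_i$, and a valuation of local propositions. At each $l\in L_i$ it has a nonempty repertoire $R_i(l)$ of *choices*, which are nonempty subsets of $Evt_i$. Agent $i$ *owns* the events in $Evt_i$.

The model $M$ consists of the tuples $g=(g^1,\dots,g^n)$ reachable from $\iota=(\iota_1,\dots,\iota_n)$ by the following transitions, for choices $E_i\in R_i(g^i)$.

- $g\xrightarrow{\vec E/\alpha}g'$ if every owner $i$ of $\alpha$ has $\alpha\in E_i$ and $(g^i,\alpha,g'^i)\in T_i$, and all other agents keep their states.
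- $g\xrightarrow{\vec E/\epsilon}g$ if no event belongs to the choices of all its owners. Nobody owns $\epsilon$.

A *step* is a triple $(g,\alpha,g')$ that is a transition for some $\vec E$. A *path* is a sequence of consecutive steps. Paths are infinite and start at $\iota$ unless we say otherwise. For a finite path $\pi$, the *history* $hist_i(\pi)$ lists the local states of $i$ along $\pi$, with consecutive repetitions removed. A *self-loop* of $i$ is a transition $(l,\alpha,l)\in T_i$.

### 2.2 Architectures

**Definition 2 (Architecture).** An architecture for a coalition $A$ is a finite set of *links*, each link $X$ having a nonempty set $A_X\subseteq A$ of *members*. It carries a strict partial order $<$ and a symmetric irreflexive *conflict* relation $\#$, such that $X\#Y$ and $Y<Z$ imply $X\#Z$.

Thus the links form a prime event structure [17]. We read $X<Y$ as "$X$ is never used after $Y$", and $X\#Y$ as "no run uses both". A link may be used any number of times, or not at all. Distinct links may have the same members. We write:

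- $X\to Y$ if neither $Y<X$ nor $X\#Y$, so that $Y$ may be used after $X$;
- $X\parallel Y$ (*concurrent*) if $X\ne Y$, $X\to Y$ and $Y\to X$;
- $X\sqsubseteq Y$ if $A_X\subseteq A_Y$.

Links $X,Y$ are *nested* if $X\sqsubseteq Y$ or $Y\sqsubseteq X$.

**Definition 3 (Well-nested architecture).** An architecture is *well-nested* if the following hold.

- **N1.** Concurrent links are nested.
- **N2.** If $X,Y\sqsubseteq C$ are both concurrent with $C$ and are not in conflict with each other, then $X$ and $Y$ are nested.

Give the links disjoint, finite, nonempty alphabets $\Sigma_X$ of *signals*, with union $\Sigma$. Agent $i$ *receives* the set $\Sigma_i$ of signals of the links that it belongs to. We write $w|_i$ for the restriction of a word $w$ to $\Sigma_i$. A finite or infinite word is *legal* if $X\to Y$ holds whenever a signal of $X$ occurs anywhere before a signal of $Y$.

**Definition 4 (Signalling).** A *signalling* of $S$ is a map $\lambda$ from steps to $\Sigma^*$, extended to paths by concatenation, such that $\lambda(\pi)$ is legal for every finite path $\pi$. It is

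- *observable* if $hist_i(\pi)=hist_i(\pi')$ implies $\lambda(\pi)|_i=\lambda(\pi')|_i$, for all $i\in A$ and finite paths $\pi,\pi'$;
- *exhaustive* if the converse implication always holds;
- *exact* if it is both.

**Example 1 (Interviews and an audit).** A coercer questions voter 1 for as long as he likes, then does the same with voter 2, and then audits both together forever. A voter changes her local state exactly when she hears a question, and the new state records that question deterministically. Her answers are self-loops shared with the coercer.

Emitting the questions is an exact signalling over links $X<Y<C$ with members $\{1\}$, $\{2\}$ and $\{1,2\}$. This architecture is well-nested. Yet throughout the audit, each voter holds an unbounded amount of information that the other never obtains.

If the audit may begin during the second interview, so that $Y\parallel C$, the architecture remains well-nested. If it may run during both interviews, N2 fails.

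**Example 2 (Further well-nested architectures).**

1. Every totally ordered architecture is well-nested, whatever its groups are. An instance is $\{1,2\}<\{2,3\}<\{1,3\}<\{1,2,3\}$.
2. So is every architecture in which any two non-nested links are in conflict. Different runs may then follow different hierarchies.
3. Let $A=\{1,\dots,k\}$, and suppose that $hist_i$ determines $hist_{i+1}$ for $i<k$. Take pairwise concurrent links $X_j$ with members $\{1,\dots,j\}$. Let a step emit on $X_j$, in order of $j$, the new state of each $j\in A$ that changes state. This signalling is exact: an agent $j>i$ can change state only when $i$ does, and $hist_i$ determines the change. In particular, every one-agent coalition in every AMAS has an exact signalling.
4. Every coalition has an observable signalling with no links. It also has an exhaustive one with a single link, which reports all members' state changes to all members.

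## 3 Reasoning About Strategies

### 3.1 Strategies and Outcomes

An *iR-strategy* of $i$ maps each history to a choice available at its last local state. This is equivalent to the stuttering-invariant definition in [12]. It is an *iF-strategy* if a finite automaton computes it from the history, and an *ir-strategy* if it depends only on the last local state.

Choices $\vec E_A$ of a coalition *enable* $\alpha$ at $g$ if $g\xrightarrow{\vec E/\alpha}g'$ for some $g'$ and some extension $\vec E$ of $\vec E_A$. A step $(g,\alpha,g')$ is *Std-permitted* by $\vec E_A$ if $\alpha$ is enabled. It is *React-permitted* if, in addition, $\alpha\neq\epsilon$ or $\epsilon$ is the only enabled event. For $x\in\{\mathrm{Std},\mathrm{React}\}$, the *$x$-outcome* of a joint strategy consists of the paths on which each step is $x$-permitted by the choices made after the preceding prefix.

For a strategy type $Y$, we write $M,g\models^x_Y\langle\langle A\rangle\rangle\gamma$ if some joint $Y$-strategy of $A$ makes $\gamma$ true on its entire $x$-outcome from $g$. Histories start at $g$. The other clauses of ATL\* are as usual [1, 12], and $S\models^x_Y\varphi$ refers to the state $\iota$.

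### 3.2 Automata and Games

A set of finite and infinite words is *regular* if its finite part is regular and its infinite part is $\omega$-regular. We use two standard facts.

**Fact 1 (see [10]).** LTL formulas define $\omega$-regular sets. Erasing a given set of letters preserves regularity. Every $\omega$-regular set has a deterministic parity automaton. All these constructions are effective and take at most exponential time.

**Fact 2 ([8, 24]).** In a parity game with finitely many priorities on a possibly infinite graph, each player has one positional strategy that wins from all of that player's winning positions.

## 4 Knowledge-Based Construction for Well-Nested Architectures

The construction first projects the model onto its signals. It then removes the links one at a time, each time expanding the agents' decisions into tables indexed by knowledge. Fix $S$, a formula $\varphi=\langle\langle A\rangle\rangle\gamma$ with $\gamma\in\mathrm{LTL}$, an outcome type $x$, and a signalling $\lambda$.

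### 4.1 Projection

For a set $s$ of global states, let $cl_i(s)$ be its closure under steps that leave the local state of $i$ unchanged. A *knowledge state* of $i$ is a pair $(l,s)$ with $l\in L_i$. The initial one is $(\iota_i,cl_i(\{\iota\}))$. When $i$ has chosen $E$ and moves to $l'\neq l$, the pair is updated to
$$\bigl(l',\ cl_i(\{g' : (g,\alpha,g')\text{ is a step},\ g\in s,\ \alpha\in E,\ g'^i=l'\})\bigr).$$

The AMAS $S^K$ of [12] uses such states as the local states of every agent, with two differences. It closes only under steps whose event $i$ does not own, and it updates at every event that $i$ owns. It has an $\alpha$-transition from $(l,s)$ to $(l',s')$ if the latter is an update of the former for an available choice containing $\alpha$, and some $\alpha$-step leads from $s$ into $s'$. Repertoires and valuations are inherited from $l$. For an agent without self-loops, the two closures and the two updates coincide.

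**Definition 5 (Signal game).** A *signal game* over an architecture has a finite nonempty set $O_i$ of *outputs* for each $i\in A$. Put $O=\prod_{i\in A}O_i$. A *play* is a sequence $o_0a_0o_1a_1\cdots$ with $o_t\in O$ and $a_t\in\Sigma$, either infinite or ending in $O$. The game specifies a regular set $Lose$ of plays, all of which have legal signal sequences.

A *profile* $f$ consists of maps $f_i:\Sigma_i^*\to O_i$. For a finite or infinite word $w$, the play $play_f(w)$ has signal sequence $w$ and carries the tuple $(f_i(p|_i))_{i\in A}$ after each finite prefix $p$. The profile *wins* if $play_f(w)\notin Lose$ for all $w$. It is *finite-state* if each $f_i$ is computed by a finite automaton.

**Definition 6 (Projection).** In the game $G_0$, an output of $i$ is a function assigning to each knowledge state $(l,s)$ a choice in $R_i(l)$.

A path $\pi$ *follows* a play $o_0a_0o_1\cdots$ if $\lambda(\pi)=a_0a_1\cdots$ and each step of $\pi$ is $x$-permitted by the choices $o^i_k(\kappa^i)$, $i\in A$. Here $k$ is the number of signals emitted before the step, and $\kappa^i$ is the current knowledge state of $i$, updated along $\pi$ with these choices. A play is in $Lose$ if some path that violates $\gamma$ follows it.

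This set is effectively regular. To see this, insert the steps of the path into the play, each just before the signals it emits. A Büchi automaton can check the resulting word by storing the global state, the latest output tuple, the knowledge states and the pending signals, while running an automaton for $\neg\gamma$. Erasing the steps gives $Lose$. Paths that emit finitely many signals yield finite plays.

**Lemma 1.**

(a) If $\lambda$ is observable and $G_0$ has a finite-state winning profile, then $S\models^x_{\mathrm{iF}}\varphi$.

(b) If $\lambda$ is exhaustive and $S\models^x_{\mathrm{iR}}\varphi$, then $G_0$ has a winning profile.

(c) If no member of $A$ has a self-loop and $S^K\models^x_{\mathrm{ir}}\varphi$, then $G_0$ has a winning profile.

*Proof.* (a) Let $f$ be the profile. For $h=hist_i(\pi)$ put $\sigma_i(h)=f_i(\lambda(\pi)|_i)(\kappa)$, where $\kappa$ is the knowledge state computed from $h$ and the earlier choices of $\sigma_i$. Observability makes this well defined. Every outcome path $\pi$ of $\sigma_A$ follows $play_f(\lambda(\pi))$, and hence satisfies $\gamma$.

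To implement $\sigma_i$, store $\kappa$ and the set of pairs $(g,r)$ such that some finite path with history $h$ ends in $g$ and drives the automaton for $f_i$ to state $r$. The set for $hl'$ is determined by the set for $h$ and by $l'$. By observability, all its pairs have the same $r$, which gives the output. If the set is empty, the history never occurs and a default choice is made. So finite memory suffices.

(b) Let $\sigma_A$ enforce $\gamma$. For a finite path $\pi$ ending in $g$, let $f_i(\lambda(\pi)|_i)$ map every knowledge state $(g^i,s)$ to $\sigma_i(hist_i(\pi))$. Use fixed defaults for all other values. Exhaustiveness makes this well defined. Any path that follows a play of $f$ is an outcome path of $\sigma_A$, so $f$ wins.

(c) Let $\sigma^K_A$ enforce $\gamma$ in $S^K$. Let $f_i$ constantly output a function that extends $\sigma^K_i$. Say that a global state $\hat g$ of $S^K$ *covers* $g$ if each of its components has the form $(g^j,s^j)$ with $g\in s^j$. The initial state of $S^K$ covers $\iota$.

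Suppose that $\hat g$ covers $g$, so the repertoires agree. Every transition $g\xrightarrow{\vec E/\alpha}g'$ is matched by a transition $\hat g\xrightarrow{\vec E/\alpha}\hat g'$ in which each owner $j$ applies the update for $E_j$ and $g'^j$. For $\alpha=\epsilon$, this uses the fact that the condition for an $\epsilon$-loop depends only on $\vec E$. The state $\hat g'$ covers $g'$, because the sets of non-owners are closed under the step. Conversely, every local transition of $S^K$ projects to a local transition of $S$. Hence any choices of $A$ enable the same events at $g$ and at $\hat g$.

Now let $\pi$ follow a play of $f$. Lift it step by step, each time using an extension $\vec E$ of the coalition's choices that yields the step. Members have no self-loops, so their components in the lifted path are the knowledge states of Definition 6. Since the enabled events agree, the lifted path is in the $x$-outcome of $\sigma^K_A$. It has the same valuations as $\pi$, so $\pi$ satisfies $\gamma$. ∎

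### 4.2 Expansion

We first find a link whose signals can be replaced by a finite amount of knowledge.

**Definition 7 (Removable link).** A link $B$ is *removable* if, for all links $X$ and $C$:

- **R1.** $X\to B$ implies $B\sqsubseteq X$;
- **R2.** $B\to X\to C$ and $C\parallel B$ imply $B\sqsubseteq X$.

**Lemma 2.** Every nonempty well-nested architecture has a removable link.

*Proof.* Links related by $<$ are never in conflict, because conflict is inherited and irreflexive. Call a link $Z$ *early* if $Z\sqsubseteq Y$ for all $Y<Z$. Every $<$-minimal link is early. Let $B$ be an early link with the fewest members.

*Claim.* Suppose that $B\sqsubseteq C$, and that $B\sqsubseteq Y$ for all $Y<C$. Then no link $X\parallel C$ has $A_X\subsetneq A_B$.

Otherwise, take such an $X$ with the fewest members, and let $Y<X$. Each of $Y=C$, $C<Y$ and $Y\#C$ would contradict $X\parallel C$. So $Y<C$ or $Y\parallel C$, and by N1 there are three cases.

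- If $Y<C$, then $X\sqsubseteq B\sqsubseteq Y$.
- If $Y\parallel C$ and $C\sqsubseteq Y$, then $X\sqsubseteq Y$.
- If $Y\parallel C$ and $Y\sqsubseteq C$, then $X$ and $Y$ are nested by N2. The choice of $X$ excludes $A_Y\subsetneq A_X$, so $X\sqsubseteq Y$.

Thus $X$ is early and has fewer members than $B$. This contradiction proves the claim.

For R1, let $X\to B$. If $X=B$ or $X<B$, then $B\sqsubseteq X$ because $B$ is early. Otherwise $X\parallel B$, and $B\sqsubseteq X$ follows from N1 and the claim with $C=B$.

For R2, let $C\parallel B$. By R1, $B\sqsubseteq C$. If $Y<C$, then neither $B<Y$ nor $B\#Y$ holds, since either would contradict $C\parallel B$. So $Y\to B$, and R1 gives $B\sqsubseteq Y$. Hence the claim applies to $C$.

Suppose that $B\to X\to C$ and $B\not\sqsubseteq X$. By R1, $X\to B$ fails, so $B<X$. We have $X\ne C$, and $X<C$ would give $B<C$. Therefore $X\parallel C$. Since $B\sqsubseteq C$ and $B\not\sqsubseteq X$, N1 gives $X\sqsubseteq C$. By N2, $X$ and $B$ are nested, so $A_X\subsetneq A_B$. This contradicts the claim. ∎

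Fix a signal game $G$ and a removable link $B$. Let $\Gamma$ be the set of signals of the links $X$ with $X\to B$. It includes $\Sigma_B$, and by R1 every member of $B$ receives all of $\Gamma$. Write $\bar w$ for $w$ with the signals of $B$ erased.

An *exit word* is a finite or infinite word $y$ over $\Sigma\setminus\Sigma_B$ such that, for each $i\in A_B$, the word $y|_i$ is empty or starts with a signal outside $\Gamma$. Prefixes of exit words are exit words.

**Lemma 3.** Let $w$ be a legal word containing a signal of $B$, and let $u$ be its longest prefix over $\Gamma$. Then $u$ contains all occurrences of signals of $B$. If $u$ is finite, then $w=uy$ for an exit word $y$.

*Proof.* By legality, every signal that precedes a signal of $B$ is in $\Gamma$. This gives the first assertion.

Suppose that $y$ is nonempty, and let $X$ be the link of its first signal, which is outside $\Gamma$. Suppose further that, for some $i\in A_B$, the word $y|_i$ starts with a signal in $\Gamma$, belonging to a link $C$. Then $i$ did not receive the first signal of $y$, so $B\not\sqsubseteq X$. Legality gives $B\to X\to C$ and $B\to C$. Also $C\to B$ by the definition of $\Gamma$, and $C\neq B$ by the first assertion. Hence $C\parallel B$, contradicting R2. ∎

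On such a word, all members of $B$ see the whole of $u$. They may later learn different things at different times, but none of them can mistake a later signal for a continuation of $u$.

By Fact 1, $Lose$ is recognised by a deterministic automaton $D$ that reads pairs $(o_t,a_t)$. Let $Q$ be its set of states. A parity condition decides the infinite plays, and a subset of $Q\times O$ decides the finite plays from the last state and last tuple. The states of $D$ play the role of knowledge states: they summarise all hidden behaviours compatible with the play so far, together with their progress towards violating the goal.

**Definition 8 (Expansion).** The game $G^B$ is played over the architecture without $B$. Agents outside $A_B$ keep their outputs. An output of $i\in A_B$ is now a pair, consisting of a *default* in $O_i$ and a *table* $Q\to O_i$.

Let $w$ be a word over $\Sigma$, and let $z$ be a play of $G^B$ with signal sequence $\bar w$. We define a play $dec(w,z)$ of $G$, with signal sequence $w$, by induction on the finite prefixes $p$ of $w$. Let $o'$ be the tuple of $z$ after $\bar p$. Let $q(p)$ be the state of $D$ after reading the decoded pairs along the longest prefix of $p$ over $\Gamma$. This state uses only outputs after proper prefixes of $p$. The decoded output of agent $i$ after $p$ is

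- $o'_i$, if $i\notin A_B$;
- the default of $o'_i$, if $i\in A_B$ and $p$ contains no signal of $B$;
- the table of $o'_i$ applied to $q(p)$, otherwise.

The play $z$ is losing in $G^B$ if $dec(w,z)\in Lose$ for some such $w$.

Erasing signals preserves legality, so the losing plays of $G^B$ have legal signal sequences. They also form an effectively regular set. Insert each signal of $B$ in $w$ into $z$, after the tuple that is current when it occurs. An automaton can decode the resulting word by storing that tuple, the state $q(p)$, and whether a signal of $B$ has occurred. It runs $D$ on the decoded play. Erasing the inserted signals gives the losing set of $G^B$.

### 4.3 Characterisation Results

Let $f'$ be a profile of $G^B$. Its *lifting* is the following profile $\tilde f$ of $G$. For $i\notin A_B$, put $\tilde f_i=f'_i$. For $i\in A_B$ and $v\in\Sigma_i^*$:

- if $v$ contains no signal of $B$, then $\tilde f_i(v)$ is the default of $f'_i(v)$;
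- otherwise, $\tilde f_i(v)$ is the table of $f'_i(\bar v)$ applied to $q(u)$. Here $u$ is the longest prefix of $v$ over $\Gamma$, and $q(u)$ is taken from $dec(u,play_{f'}(\bar u))$.

**Lemma 4 (Lifting).** A profile $f'$ wins $G^B$ if and only if its lifting $\tilde f$ wins $G$. If $f'$ is finite-state, then so is $\tilde f$, effectively.

*Proof.* We show that, for every legal $w$,
$$play_{\tilde f}(w)=dec\bigl(w,play_{f'}(\bar w)\bigr).\tag{1}$$
Let $p$ be a finite prefix of $w$. If $i\notin A_B$, or $p$ contains no signal of $B$, the outputs of $i$ after $p$ agree by definition. Otherwise Lemma 3 gives $p=uy$, where $u$ is the longest prefix of $p$ over $\Gamma$ and $y$ is an exit word. Then $p|_i=u\,(y|_i)$, and $u$ is also the longest prefix of $p|_i$ over $\Gamma$. So both sides apply the table of $f'_i(\bar p|_i)$ to $q(u)$.

For illegal $w$, neither side of (1) is in $Lose$. The equivalence now follows from Definition 8.

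To compute $\tilde f_i$ for $i\in A_B$, run the automaton for $f'_i$ on $\bar v$ and record whether a signal of $B$ has occurred. As long as the input stays in $\Gamma^*$, also run the automata for all $f'_k$ on their respective signals, and run $D$ on the decoded pairs. Freeze the state of $D$ at the first signal outside $\Gamma$. This needs finite memory. ∎

**Lemma 5 (Completeness of expansion).** If $G$ has a winning profile, then so does $G^B$.

*Proof.* Let $f$ win $G$. We keep $f_k$ for $k\notin A_B$, and replace the strategies of the members of $B$ jointly.

*Plans.* A *plan* $h$ gives each $i\in A_B$ an output $h_i(v)\in O_i$ for every finite word $v$ over $\Sigma_i\setminus\Sigma_B$ that is empty or starts outside $\Gamma$. Let $r\in(\Gamma\setminus\Sigma_B)^*$ and $q\in Q$. The play of $h$ from $r$ on an exit word $y$ has signal sequence $y$. After a prefix $p$ it carries the outputs $h_i(p|_i)$ for $i\in A_B$, and $f_k((rp)|_k)$ for $k\notin A_B$. Its first tuple does not depend on $y$. The plan is *safe at* $(r,q)$ if $D$, started in $q$, rejects this play for every exit word $y$, including the empty one.

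*An auxiliary parity game.* The positions are the pairs $(r,q)$. At $(r,q)$ a coordinator selects the first tuple $o$ of some plan that is safe there, and loses if no such plan exists. The opponent then selects $a\in\Gamma$. The next position is $(\overline{ra},q')$, where $q'$ is the $(o,a)$-successor of $q$ in $D$. The coordinator wins an infinite match if its sequence of states fails the parity condition of $D$.

For $u\in\Gamma^*$, let $q_f(u)$ be the state of $D$ after the pairs of $play_f(u)$. We claim that the coordinator wins from $(\bar u,q_f(u))$. After the opponent has selected the word $u'$, she uses the plan $h_i(v)=f_i(uu'v)$. By induction, the position is then $(\overline{uu'},q_f(uu'))$. Members of $B$ receive all of $uu'$, and the other agents receive no signal of $B$. So the play of $h$ on an exit word $y$ is the remainder of $play_f(uu'y)$. Since $f$ wins, the plan is safe. Likewise, an infinite match traces a suffix of the run of $D$ on an infinite play of $f$, which is rejecting. This proves the claim.

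By Fact 2, fix a positional strategy that wins from all winning positions of the coordinator. For each such position $(r,q)$, fix a safe plan $h^{r,q}$ that witnesses the selected tuple. Choose $h^{r,q}$ arbitrarily at the other positions.

*The new profile.* Put $f'_k=f_k$ for $k\notin A_B$. For $i\in A_B$, write a word over $\Sigma_i\setminus\Sigma_B$ as $rv$, where $r$ is its longest prefix over $\Gamma$. Let $f'_i(rv)$ have the default $f_i(rv)$ and the table $q\mapsto h^{r,q}_i(v)$.

By Lemma 4, it suffices to show that $play_{\tilde f}(w)\notin Lose$ for each legal $w$, where $\tilde f$ is the lifting of $f'$. If $w$ contains no signal of $B$, this play equals $play_f(w)$.

Otherwise, let $u$ be as in Lemma 3, and let $u_0$ be the prefix ending with the first signal of $B$. The profiles $f$ and $\tilde f$ agree after all proper prefixes of $u_0$. Hence $q(u_0)=q_f(u_0)$, and the position $(\overline{u_0},q(u_0))$ is winning. For each finite prefix $p$ of $u$ that extends $u_0$, equation (1) shows that the tuple after $p$ is the first tuple of $h^{\bar p,q(p)}$. So the positions $(\bar p,q(p))$ follow the positional strategy, and all of them are winning.

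If $u$ is infinite, then $w=u$ and the coordinator wins this match, so $D$ rejects the play. If $u$ is finite, then $w=uy$ for an exit word $y$. The remainder of the play after $u$ is the play of $h^{\bar u,q(u)}$ from $\bar u$ on $y$. That plan is safe at $(\bar u,q(u))$, so $D$ rejects the play again. ∎

### 4.4 Preservation of Strategic Abilities

Let the architecture be well-nested, with $m$ links. Deleting a link preserves Definition 2, N1 and N2. By Lemma 2, we can therefore compute games $G_0,G_1,\dots,G_m$, each the expansion of the previous one at a removable link.

The game $G_m$ has no signals. A profile in it is a single tuple of outputs, and that tuple is its only play. The construction *accepts* if one of these finitely many tuples is not losing. Each expansion costs at most two exponentials, so the running time is bounded by a tower of exponentials of height $O(m+1)$.

**Theorem 1.** Let $S$ be an AMAS, let $\varphi=\langle\langle A\rangle\rangle\gamma$ with $\gamma\in\mathrm{LTL}$, and let $x\in\{\mathrm{Std},\mathrm{React}\}$. Let $\lambda$ be a signalling of $S$ over a well-nested architecture for $A$.

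(a) If $\lambda$ is observable and the construction accepts, then $S\models^x_{\mathrm{iF}}\varphi$, and a witnessing strategy can be computed.

(b) If $\lambda$ is exhaustive and $S\models^x_{\mathrm{iR}}\varphi$, then the construction accepts.

(c) If no member of $A$ has a self-loop and $S^K\models^x_{\mathrm{ir}}\varphi$, then the construction accepts.

In particular, if $\lambda$ is exact, then
$$\text{the construction accepts}\iff S\models^x_{\mathrm{iF}}\varphi\iff S\models^x_{\mathrm{iR}}\varphi .$$

*Proof.* If the construction accepts, $G_m$ has a winning profile, which is trivially finite-state. Applying Lemma 4 $m$ times gives a finite-state winning profile of $G_0$. Conversely, if $G_0$ has any winning profile, then by Lemma 5 so does $G_m$, and the construction accepts. Parts (a)–(c) now follow from Lemma 1. The equivalence follows because every iF-strategy is an iR-strategy. ∎

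The proof applies unchanged to $\omega$-regular goals. By Example 2(4), the theorem also gives a sound test for ability and a sound test for inability in every AMAS.

The gain over $S^K$ is strict already for one agent. Suppose that a lone agent must choose, at a central state, between visiting a $p$-state and visiting a $q$-state, after which it returns. Its knowledge sets are singletons, so no ir-strategy in $S^K$ achieves $\mathrm{GF}p\wedge\mathrm{GF}q$. Our construction accepts with the signalling of Example 2(3).

Parts (a) and (c), applied with no links, prove the conjecture of [12] in the following form.

**Corollary 1.** Let $\varphi=\langle\langle A\rangle\rangle\gamma$ with $\gamma\in\mathrm{LTL}$, and suppose that no member of $A$ has a self-loop. For both outcome types $x$, if $S^K\models^x_{\mathrm{ir}}\varphi$ then $S\models^x_{\mathrm{iF}}\varphi$, and hence $S\models^x_{\mathrm{iR}}\varphi$.

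The hypothesis on self-loops is not stated in [12], but it cannot be dropped.

**Example 3 (Self-loops).** Two agents share the events $tick$, $go$ and $idle$. Agent 1 starts in $l$ with choices $\{tick\}$ and $\{go\}$. The event $tick$ loops at $l$, and $go$ leads to $l'$. Agent 2 starts in $0$ and has the single choice $\{tick,go\}$ in states $0$ and $1$. The event $tick$ takes both states to $1$, while $go$ takes $0$ to $bad$ and $1$ to $good$. In $l'$, $good$ and $bad$, the only choice is an $idle$ loop.

In $S^K$, agent 1 distinguishes $\{(l,0)\}$ from $\{(l,1)\}$. It reaches $good$ by choosing $tick$ in the first and $go$ in the second. In $S$, its history does not change on $tick$, so it either ticks forever or goes at once. Thus $\langle\langle 1\rangle\rangle\mathrm F\,good$ holds in $S^K$ for ir and fails in $S$ for iR, under both outcome types.

Parts (a) and (b) of Theorem 1 allow self-loops, and they extend to nested formulas.

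**Corollary 2.** Let $\psi$ be an ATL\* formula. Suppose that, for each coalition in $\psi$, an exact signalling of $S$ over a well-nested architecture is given. Then, for both outcome types, $\psi$ holds at the same states under iR and iF, and this set of states is computable.

*Proof.* An exact signalling remains exact when a reachable state $g$ is taken as the initial state. Indeed, fix a finite path $\rho$ from $\iota$ to $g$. Prefixing two finite paths from $g$ with $\rho$ preserves and reflects equality of their histories, and likewise of their received signals. Suffixes of legal words are legal.

Now evaluate the state subformulas from the inside out, treating those already evaluated as propositions on global states. Parts (a) and (b) of Theorem 1 do not use the locality of propositions. They therefore decide each strategic subformula at each state, with the same answer for iR and iF. ∎

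## 5 Undecidability for All Other Architectures

We now show that N1 and N2 are both necessary, whatever the other links are.

**Theorem 2.** Fix an architecture for $A$ that is not well-nested, and an outcome type $x$. Consider the AMAS that have one agent outside $A$ and are given with an exact signalling over this architecture. On this class, model checking $\langle\langle A\rangle\rangle\mathrm G\neg err$ is undecidable for iR and for iF. Moreover, in some AMAS of the class the formula holds for iR and fails for iF.

*Proof.* There are non-nested links $X,Y$ for which one of the following holds.

1. $X\parallel Y$.
2. $X$ and $Y$ are not in conflict, and both are concurrent with a link $C$ such that $X,Y\sqsubseteq C$. Exchanging their names if necessary, we may assume $X\to Y$.

Choose $i\in A_X\setminus A_Y$ and $j\in A_Y\setminus A_X$.

Take a deterministic Turing machine on a one-sided, initially blank tape, whose halting configurations repeat forever. Let $Z$ be the finite set of cell descriptions, each giving a tape symbol and, at the head position, the control state. Let $z(p,s)\in Z$ describe cell $s\ge0$ at time $p\geq 0$. There is a local rule $\rho$ with
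$$z(p+1,s)=\rho\bigl(z(p,s-1),z(p,s),z(p,s+1)\bigr),$$
where cell $-1$ is a fixed end marker.

*The coalition.* Give $X$ the signals $a_0,a_1$, give $Y$ the signals $b_0,b_1$, and give every other link one signal. In case 2, call the signal of $C$ by the name $c$. Each $k\in A$ owns the events in $\Sigma_k$ and events $show_{k,d}$ for $d\in Z$. Its local state records the last signal received and the parity of the number of signals received. The events $show_{k,d}$ are self-loops. Its choices are the sets $\Sigma_k\cup\{show_{k,d}\}$.

A step whose event is a signal emits that signal, and other steps emit nothing. Histories and received signals then determine each other.

*The referee.* The remaining agent owns all events. In each state it has one choice, consisting of the labels of its outgoing transitions. It runs rounds $0,1,2,\dots$ and may *mark* agents. Either it never marks anyone, or it marks $i$ in a single round $p$ and marks $j$ in a single round, which is $p$ or $p+1$.

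- In case 1, a round emits $a_1$ if $i$ is marked in that round, and $a_0$ otherwise. It then emits $b_1$ or $b_0$ in the same way for $j$.
- In case 2, a round emits $a_1$ if $i$ is marked in that round, then $b_1$ if $j$ is, and then always $c$.

All resulting words are legal, so we have an exact signalling.

At the end of each round the referee offers all events $show_{i,d}$, and then all events $show_{j,d}$. In this way it reads one symbol from each of the two agents. For $k\in\{i,j\}$, the signals received by $k$ depend only on the number of rounds and on its own mark. A strategy of $k$ therefore determines the symbol $F_k(p,s)$ shown at the end of round $p+s$ when $k$ was marked in round $p$. Every such array arises from some strategy.

The referee performs the following checks.

- If both marks are in round $p$, it checks for every $s$ that $F_i(p,s)=F_j(p,s)$ and that this symbol does not contain the rejecting state. If $p=0$, it also checks that the symbol is $z(0,s)$.
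- If the marks are in rounds $p$ and $p+1$, it checks in round $p+1+s$ that
$$F_j(p+1,s)=\rho\bigl(F_i(p,s-1),F_i(p,s),F_i(p,s+1)\bigr),$$
where $F_i(p,-1)$ is the end marker. For this it stores the last three symbols of $i$.

After a failed check it enters a state labelled $err$ with a private loop. The referee is finite and computable from the machine. Whatever the agents choose, some event belongs to the choices of all its owners. So there are no $\epsilon$-loops, and the two outcome types coincide.

*Correctness.* The coalition cannot block signals, so every placement of the marks is possible. By induction on $p$, a joint strategy avoids $err$ exactly when $F_i=F_j=z$ and the machine never rejects.

If the machine rejects, no iR-strategy succeeds. If it accepts, then for some $N$ the symbol $z(p,s)$ depends only on $\min(p,N)$ and $\min(s,N)$. Counting up to $N$ then gives a successful iF-strategy. The machines that accept the blank tape and those that reject it are recursively inseparable. Hence model checking is undecidable for both strategy types.

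Finally, take a machine that moves right forever. The formula holds for iR, and the rows $z(p,\cdot)$ are pairwise distinct. The signals that $i$ receives after the round in which it is marked do not depend on $p$. So under an iF-strategy, the row $F_i(p,\cdot)$ is determined by the memory state and local state at the end of that round. Only finitely many rows are possible, and the formula fails for iF. ∎

Theorems 1 and 2 together give the following characterisation.

**Corollary 3.** Fix an architecture for $A$ and an outcome type. Consider all AMAS given with an exact signalling over it, and all formulas $\langle\langle A\rangle\rangle\gamma$ with $\gamma\in\mathrm{LTL}$. The following are equivalent:

1. the architecture is well-nested;
2. model checking for iR is decidable;
3. model checking for iF is decidable;
4. iR and iF ability always coincide.

Memoryless model checking of a finite AMAS is decidable. Hence, on an architecture that is not well-nested, no computable replacement for $S^K$ can be both sound and complete.

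## 6 Conclusions

The knowledge-based construction of [12] extends to a decision procedure for coalitions with an exact signalling over a well-nested architecture. Such coalitions need no hierarchy of information, and finite memory is as strong as perfect recall for them. On every other architecture, both decidability and the sufficiency of finite memory fail.

The characterisation concerns architectures, so a particular system over another architecture may still be easy to verify. The signalling is supplied as input, and we have not studied how to find one automatically. We also leave open the exact complexity for a fixed architecture, and whether the construction can be combined with the partial-order reductions of [12].
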